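# Semismooth Newton Projection onto Nested $\ell_1/\ell_\infty$-norm Balls: Finite Termination and Superpolynomial Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The semismooth Newton algorithm of Chu et al. projects onto the $\ell_{1,\infty}$-norm ball by updating both levels of the norm at once, with no inner solver and no line search. We ask whether this still works when sums and maxima are nested to depth $h$. At every depth, the iteration has linear cost per step and terminates at the projection. Its efficiency, however, does not survive. For weighted data it can take exponentially many steps already at depth three. For unweighted projection in dimension $n$ it can take $n^{\Omega(h)}$ steps whenever $3\le h\le\log n/\log\log n$, even when started from the exact solution for a slightly smaller radius. In particular, it is not a polynomial-time algorithm. A matching bound $n^{O(h)}$ holds for runs in which all group variables stay positive, as they do in our examples.

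## 1. Introduction

Structured sparsity is often imposed through a problem of the form

$$\min_{\boldsymbol W}\ \mathcal L(\boldsymbol W),\quad s.t.\ \|\boldsymbol W\|\le C, \tag{1}$$

where the norm describes how the variables are grouped. A projected gradient method for (1) needs one Euclidean projection per step. For the norm $\sum_i\max_j|W_{ij}|$ on $d\times m$ matrices, this projection has been studied closely. Quattoni et al. (2009) computed it by sorting. Chau et al. (2019) applied Newton's method to a scalar equation, each evaluation of which needs an $\ell_1$ projection of every row. Condat (2026) obtained worst-case linear time by median selection.

Chu et al. (2020) removed the inner projections. They take full semismooth Newton steps in the row thresholds and the multiplier simultaneously, and give a bound of $O(dm)$ iterations. Their linear systems are cheap because the variables are linked along a tree, so the same idea applies to any norm built from sums and maxima. For $\sum_i\max_j\sum_k|W_{ijk}|$, the counterpart of their system is

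$$\sum_k\max(A_{ijk}-\theta_{ij},0)=\mu_i,\qquad \sum_j\theta_{ij}=\theta,\qquad \sum_i\mu_i=C. \tag{2}$$

Deep nesting is where avoiding inner solvers should help most. Multi-level norms have been considered for tensors, though with a surrogate in place of the Euclidean projection (Perez & Barlaud, 2024). Does the simultaneous Newton update still converge for nested norms, and is it still fast?

Existing theory settles neither point. Semismooth Newton methods converge locally (Qi & Sun, 1993), but full steps can cycle on complementarity problems with a unique solution (Ben Gharbia & Gilbert, 2012). Policy iteration is also a Newton method (Puterman & Brumelle, 1979), and it can take exponentially many steps (Friedmann, 2009; Fearnley, 2010; Zhong & Ye, 2026). Those constructions are free to design a transition graph. Here the graph is a tree, the coefficients of the equations are $0$ and $\pm1$, and the problem is a piecewise quadratic flow problem on a series-parallel network. Problems of this kind can be solved directly in strongly polynomial time (cf. Tamir, 1993).

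We answer both questions. The iteration terminates at every depth (Theorem 1). With weights, the system (2) can already require exponentially many steps (Theorem 2). Without weights, depth $h$ can require $n^{\Omega(h)}$ steps, which reaches $n^{\Omega(\log n/\log\log n)}$ (Theorem 3). We know of no earlier superpolynomial bound for Newton projection onto such balls.

Three ideas are borrowed. Combining a binary counter with delay devices comes from Friedmann and Fearnley. Making Newton's method visit affine pieces one at a time is the mechanism of Condat's (2016) example for simplex projection. The elimination argument in Proposition 2 follows Ye (2011) and Hansen et al. (2013). The new ingredients are a counter whose parts communicate only through shared scalars, and a way to use one counter as a delay device in another without enlarging the range of slopes.

Section 2 states the problem, and Section 3 gives the algorithm and its convergence analysis. Section 4 rewrites the iteration on spring networks and builds the counter. Section 5 derives the lower bounds, and Section 6 concludes.

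## 2. Notation and Problem Formulation

Consider a tree with root $o$ and $n\ge2$ leaves. Each internal node has at least two children and is labelled *sum* or *max*. The *depth* $h$ is the largest number of internal nodes on a root-to-leaf path.

Given $\boldsymbol w\in\mathbb R^n$, write $|w_e|$ at each leaf $e$ and evaluate the tree. The result is a norm $\|\boldsymbol w\|$, whose unit ball is a Hanner polytope. Exchanging the two labels gives the dual norm $\|\cdot\|_*$. We study

$$\min_{\boldsymbol w}\ \tfrac12\|\boldsymbol w-\boldsymbol a\|_2^2,\quad s.t.\ \|\boldsymbol w\|\le C, \tag{3}$$

where $C>0$ and, by symmetry, $\boldsymbol a\ge0$.

Sibling leaves with equal data can be stored and processed once, with an integer multiplicity $\omega$. We call this the *weighted* problem. For the norm underlying (2), it is

$$\min_{\boldsymbol W}\ \tfrac12\sum_{i,j,k}\omega_{ijk}(W_{ijk}-A_{ijk})^2,\quad s.t.\ \sum_i\max_j\sum_k\omega_{ijk}|W_{ijk}|\le C. \tag{4}$$

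Arithmetic is exact, and $\log$ has base two.

## 3. Semismooth Newton Method for Nested-norm Ball Projection

### 3.1. Semismooth Equations

Give each node $v$ a point $(\mu_v,\theta_v)$. With $c$ ranging over the children of $v$, we require

$$\mu_o=C,\qquad
\begin{cases}\mu_v=\sum_c\mu_c,\quad \theta_c=\theta_v&\text{at a sum node},\\ \theta_v=\sum_c\theta_c,\quad \mu_c=\mu_v&\text{at a max node}.\end{cases} \tag{5}$$

At each leaf we require

$$F_e:=\min(\mu_e,\ \theta_e,\ \mu_e+\theta_e-a_e)=0. \tag{6}$$

**Proposition 1.** *If (5) and (6) hold, then $w_e=\min(a_e,\mu_e)$ solves (3).*

*Proof:* Let $\boldsymbol y=\boldsymbol a-\boldsymbol w$. By (6), $0\le w_e\le\mu_e$, $0\le y_e\le\theta_e$ and $w_ey_e=\mu_e\theta_e$. Then (5) gives $\|\boldsymbol w\|\le C$, $\|\boldsymbol y\|_*\le\theta_o$ and $\langle\boldsymbol y,\boldsymbol w\rangle=C\theta_o$. Hence $\langle\boldsymbol y,\boldsymbol w'-\boldsymbol w\rangle\le0$ for every feasible $\boldsymbol w'$. ■

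### 3.2. Semismooth Newton Method

A *state* assigns to each leaf one of three lines: $\mu=0$, $\theta=0$, or the *diagonal* $\mu+\theta=a_e$. A Newton step solves (5) with every leaf on its line.

Elimination from the leaves upward assigns a line to every node. At a sum node, call a child *free* if its line is $\theta=0$.

- If there is a free child, the node has the line $\theta=0$.
- Otherwise each child has a line $\mu+k_c\theta=b_c$, where $k_c=b_c=0$ for the line $\mu=0$. The node has the line $\mu+(\sum k_c)\theta=\sum b_c$.

In back substitution, all children receive $\theta_v$. Children that are not free read $\mu_c$ from their lines, and free children share the rest of $\mu_v$ equally. Max nodes are treated in the same way with $\mu$ and $\theta$ exchanged. By induction on subtree size, every line is an axis or has the form $\mu+k\theta=b$ with $1/n\le k\le n$.

> **Algorithm 1** Semismooth Newton projection onto a nested-norm ball
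>
> **Input:** $\boldsymbol a$, $C$, and a state whose root line is not $\mu=0$, for example all diagonals.
>
> **repeat**
> 1. Compute the line of every node.
> 2. Take the point with $\mu_o=C$ on the root line and back-substitute.
> 3. Move every leaf with $F_e<0$ to a line attaining the minimum in (6).
>
> **until** no leaf moves.
>
> **Output:** $w_e=\min(a_e,\mu_e)$.

An iteration costs $O(n)$ operations. We call a run *regular* if $\mu_v,\theta_v>0$ at all internal nodes in all iterations. There are then no free children, and every Newton system has a unique solution.

Apart from ties, a regular run is the iteration of Chu et al. for the $\ell_{1,\infty}$ norm, and it is Newton's method on (2) at depth three. All our slow runs are regular and have no ties. They therefore do not depend on how vanishing groups or ties are handled.

### 3.3. Convergence Analysis

**Theorem 1.** *Algorithm 1 is well defined, $\theta_o$ is nondecreasing, and the algorithm stops at the solution of (3) after finitely many iterations.*

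*Proof:* Write each line with nonnegative coefficients of $\mu$ and $\theta$. Say that a point is *below* the line if it satisfies the equation with $\le$.

After step 3, the old point of every leaf is below its new line. The elimination rules and (5) pass this property to every node. Since $C>0$, the new root line is not $\mu=0$, and $\theta_o$ does not decrease. There are finitely many states, so the root point is eventually constant.

Next, a node can acquire the line $\theta=0$ only when its old point has $\theta<0$. For a leaf this is step 3. A sum node acquires the line only if a child does, and they share $\theta$. A max node acquires it only if every child keeps or acquires it and at least one acquires it. The old values $\theta_c$ then have a negative sum.

Suppose the point of a sum node is constant from some time on. No child can then become free, since this would change $\theta_v$ from negative to zero. The set of free children is thus eventually constant. Each other child has nondecreasing $\mu_c$, because its old point is below its new line. These values are eventually constant, and then so are the equal shares of the free children. Max nodes are symmetric.

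By induction, all leaf points are eventually constant. A leaf with $F_e<0$ moves to a line that misses its point. So eventually (6) holds, and Proposition 1 applies. ■

**Proposition 2.** *A regular run has $O(hn^{2h+1}\log n)$ iterations.*

*Proof:* Let $\boldsymbol\xi^{(t)}$ collect the variables at iteration $t$. Let $\ell_e^{(t)}$ be the affine function in (6) that defines the line of $e$ in that iteration.

Normalize the equation of a line to have $\mu$-coefficient one at a sum node and $\theta$-coefficient one at a max node. The residual of this equation is the sum of the children's residuals, with each internal child rescaled by a factor in $[1/n,n]$. One more such factor makes the $\theta$-coefficient at the root one. Hence there are $\alpha_e^{(t)}\in[n^{-h},n^h]$ such that

$$\theta_o(\boldsymbol\xi)-\theta_o^{(t)}=\sum_e\alpha_e^{(t)}\ell_e^{(t)}(\boldsymbol\xi)\quad\text{for all }\boldsymbol\xi\text{ satisfying (5)}. \tag{7}$$

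Let $\boldsymbol\xi^*$ be the final iterate, $\Delta_t=\theta_o^*-\theta_o^{(t)}$ and $\rho_t=\sum_e|F_e(\boldsymbol\xi^{(t)})|$. Apply (7) at $\boldsymbol\xi^{(t)}$, first for state $t+1$ and then for the final state. This gives

$$\Delta_t-\Delta_{t+1}\ge n^{-h}\rho_t,\qquad \Delta_t\le n^h\rho_t.$$

So $\theta_o$ increases strictly until termination, and $\Delta_{t+1}\le(1-n^{-2h})\Delta_t$.

Now apply (7) at $\boldsymbol\xi^*$, where all terms are nonnegative. Some leaf uses, at time $t$, a line with $\ell_e^{(t)}(\boldsymbol\xi^*)\ge n^{-h-1}\Delta_t$. If it uses the same line at time $t'$, then $\Delta_{t'}\ge n^{-2h-1}\Delta_t$. When $\Delta_t>0$, this is impossible for $t'>t+(2h+1)n^{2h}\ln n$. There are only $3n$ pairs of a leaf and a line to eliminate. ■

At depth two, multiplicities do not enter the count.

**Proposition 3.** *For the $\ell_{1,\infty}$ norm with $d$ rows and at most $m$ distinct values per row, a regular run has $O(dm^2)$ iterations, whatever the multiplicities.*

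*Proof:* Let $\psi_i(\mu)=\sum_j\max(A_{ij}-\mu,0)$, counted with multiplicity. Since $\theta_o$ increases strictly, it suffices to bound the time spent in an open interval containing none of the at most $dm$ numbers $\psi_i(A_{ij})$.

On such an interval, $I_i=\{j:\psi_i(A_{ij})<\theta_o\}$ is fixed. Because $\psi_i(\mu_i)\ge\theta_o$, after one iteration the diagonal leaves of row $i$ form a set of largest entries containing $I_i$.

If this set is larger than $I_i$, its smallest value $b$ has $\psi_i(b)>\theta_o$. Then $\mu_i>b$, so $b$ is dropped and nothing is added. If the set equals $I_i$, the same computation for the largest excluded value shows that nothing is added. Thus $O(m)$ iterations occur in the interval. ■

## 4. An Equivalent Iteration on Spring Networks

From now on, $r$ is a sufficiently large integer and

$$D=4^r,\qquad \eta=D^{-6},\qquad\delta=D^{-7}.$$

The symbols $O(\cdot)$ and $o(1)$ refer to $r\to\infty$ and are uniform in all other parameters.

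### 4.1. Equivalent Newton Iteration

An *element* relates a force $x$ to a position $z$ by $x=\phi(z)$, where $\phi$ is a maximum of finitely many increasing affine pieces. A *network* is built from elements by two operations:

- in a parallel composition $\parallel$, the parts have a common position and their forces add;
- in a series composition $\oplus$, the parts have a common force and their positions add.

An element has depth one, and a composition of any number of parts adds one to the depth.

A *state* selects one piece of each element. Every subnetwork then obeys an increasing affine *law* $z\mapsto x$, so the external force determines all forces and positions. A *step* computes these values and moves each element to the piece that is maximal at its position.

All element slopes below are powers of two in $[D^{-15},D^{53}]$.

**Lemma 1.** *Take a network of depth $h$ with $q$ such elements, and finitely many steps without ties. For every sufficiently large $M$, there is an instance of depth $h$ with at most $qD^{69}$ leaves in which each given step, under force $x$, is an iteration of Algorithm 1 with $C=M+D^{16}x$. All internal variables in these iterations are positive.*

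*Proof:* Make series compositions into max nodes. Make parallel compositions and elements into sum nodes. Define offsets $(\bar\mu_v,\bar\theta_v)$ by putting $(M,M)$ at the root and splitting equally according to (5). Set

$$\mu_v=\bar\mu_v+D^{16}x_v,\qquad\theta_v=\bar\theta_v-z_v.$$

The composition rules become (5).

An element becomes $\mu=f(\theta)=\bar\mu+D^{16}\phi(\bar\theta-\theta)$, which is convex and decreasing with integer slopes. For large $M$, its kinks and all the given points lie in the open positive quadrant.

Give the element one leaf value for each kink of $\max(f,0)$, with multiplicity equal to the jump in slope. Then $\max(f,0)=\sum_e\max(a_e-\theta,0)$, with at most $D^{69}$ leaves. Step 3 puts the leaves with $a_e>\theta$ on the diagonal and the others on $\mu=0$. Their lines add up to the piece of $f$ at $\theta$. ■

### 4.2. Latches and Timers

We construct two kinds of networks from each other. In both definitions the external force may change from step to step.

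A **latch** has parameters $\sigma\in\{1,D^2,D^5\}$, $\kappa\in[2,D^6]$, $g\in[1,D^2]$ and a duration $L\ge1$. It has an *idle* state, a *soft* state and $L$ *holding* states. For every force $|x|\le D^8$ we require:

- **(L1)** The idle law passes through the origin and gives $|z|\le\eta$. The latch stays idle if $x\ge-\kappa+1$ and becomes soft if $x\le-\kappa-1$.
- **(L2)** In the soft state, $|z-y|\le\eta$, where $y=(x+\kappa)/\sigma$. The latch stays soft if $y\le-3\eta$ and becomes idle if $3\eta\le y\le g-3\eta$. If $y\ge g+3\eta$, it *fires*, that is, enters the first holding state.
- **(L3)** In each holding state, $|z-g|\le\eta$ and the latch moves to the next one. The last is followed by the idle state.

A **timer** of duration $T$ has an *idle* state and $T$ *running* states. We require:

- **(T1)** The idle law passes through the origin with slope at least one. The timer stays idle if $|x|\le1$. It enters the first running state if $-2D^7\le x\le-D^7/2$.
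- **(T2)** In each running state, every $|x|\le1$ gives $D^{-4}\le z\le D^2$ and moves the timer to the next one. The last is followed by the idle state.

**Lemma 2.** *For $L\le16r$, the following single element is a latch:*

$$\phi(z)=\max\Big\{\sigma z-\kappa,\ \ D^{15}z,\ \ \max_{1\le i\le L}4^iD^{26}(z-g-i\delta)\Big\}.$$

*Proof:* The first two pieces are the soft and idle states. They meet at position $O(D^{-9})$ and force $-\kappa+O(D^{-4})$. For $z\le g$ one of them is maximal, and for $z\ge g+3\eta$ the piece $i=L$ is maximal. This gives (L1) and (L2).

On piece $i$ we have $z=g+i\delta+O(D^{-18})$, so $|z-g|\le\eta$. At this position, the pieces with index at least $i$ have value at most $D^8$. The idle piece has a value in $[D^{15},2D^{17}]$ and exceeds the soft piece. For $1\le j<i$, piece $i-j$ has value $4^{i-j}(j+o(1))D^{19}$, which is largest for $j=1$. The element therefore visits pieces $L,L-1,\dots,1$ and then becomes idle. ■

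### 4.3. A Timer from Latches

The timer consists of two chains in parallel. One chain stores an integer $N$ as its position. The other reads this position bit by bit and stores $N-1$, after which they exchange roles.

**Lemma 3.** *Let $H\ge r+4$, and suppose latches with all parameters and all durations up to $4H$ are available. For every integer $T\in[4H,2^rH]$, there is a timer of duration $T$ made of $4r+8$ latches and two linear elements, with two additional levels of depth. Its first running state is left unchanged by a step under the force $-D^7$.*

*Proof:* **Construction.** Write $T+1=t_0+(N_0+1)H$ with $2H\le t_0<3H$ and $1\le N_0\le2^r$. Put $\tau_0=H-r-3\ge1$. For $1\le k\le r+1$, let $\nu_k=r+2-k$ and $\kappa_k=\nu_kD$. Define

$$g_k=2^{r-k},\quad\beta_k=(\nu_k-1)g_k-\tfrac12\quad(1\le k\le r),\qquad g_{r+1}=2,\quad\beta_0=\beta_{r+1}=0,$$

and $p_k=\kappa_k+\beta_k-\beta_{k-1}$. Since $2^r=\sqrt D$, we have $0\le\beta_k=o(D)$ and $p_k=(1+o(1))\kappa_k$. Summation gives

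$$\sum_{l\ge k}(x+\kappa_l)+\sum_{l>k}p_l=\nu_k(x+\kappa_k)-\beta_k. \tag{8}$$

Each of the chains A and B is a series composition of the linear element $x=Kz$, where $K=D^4$, and the following latches.

| Latch | $\sigma$ | $\kappa$ | $g$ | Duration |
|---|---|---|---|---|
| bit $k$, $1\le k\le r+1$ | $1$ | $\kappa_k$ | $g_k$ | $2H-1-\tau_0-k$ |
| pump $k$, $1\le k\le r+1$ | $D^2$ | $(p_k+1)D^2$ | $p_k$ | $\tau_0+k-1$ |
| small starter | $D^5$ | $2D^5$ | $1$ | $t_0-1$ in A, $t_0-2$ in B |
| large starter | $D^5$ | $(N_0+1)D^5$ | $N_0$ | $t_0-1$ in A, $t_0+H-1$ in B |

The timer is $\mathrm A\parallel\mathrm B$. It is idle when all latches are idle, and in its first running state all are soft.

**Balance.** The *nominal position* of an idle, soft or holding latch is $0$, $y$ or $g$, respectively. For a chain $v$ under force $x_v$, let $Z_v(x_v)$ be $x_v/K$ plus the nominal positions of its latches. This affine function has slope at least $1/K$, and $0\le Z_v(0)=O(r^2D)$.

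Let $|x|\le2D^7$. At the trial forces $x_A=\pm D^8/2$, $x_B=x-x_A$, the position of A minus that of B has the sign of $x_A$. The actual forces therefore satisfy $|x_A|,|x_B|\le D^8$. So the latch properties apply, and

$$x_A+x_B=x,\qquad |z-Z_v(x_v)|\le(2r+4)\eta\le\tfrac12D^{-5}. \tag{9}$$

In particular, $|x_A-x_B|\le1/D$ whenever $Z_A=Z_B$. Together with (L1) this proves (T1), and together with (L2) it proves the last sentence of the lemma. From now on $|x|\le1$.

**Start.** In step 1 all latches are soft and $|x_v|\le1$, so all fire. A latch of duration $L$ then holds in steps $2,\dots,L+1$.

Before step $t_0$ we have $Z_A=Z_B$. Hence expired latches stay idle, and $1\le z\le D^2$. In step $t_0$ all bits and pumps are idle, A holds the total $N_0+1$, and B holds $N_0$.

Call a step a *handover of value $N$* if:

1. no latch is soft, and in both chains all pumps and bit $r+1$ are idle;
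2. one chain, the *holder*, holds the total $N$, in latches whose last holding step comes exactly $H$ steps later;
3. the other chain, the *reader*, holds the total $N+1$, in latches that are in their last holding step.

Step $t_0$ is a handover of value $N_0$. We claim that $H$ steps after a handover of value $N\le2^r$, there is a handover of value $N-1$ if $N\ge1$, and the timer is idle if $N=0$.

**The handover step.** By (9), the forces on the reader and the holder are $-K/2+O(1)$ and $K/2+O(1)$, and $z=N+\frac12+o(1)$. The reader's idle bits and pumps have $\kappa=O(rD^3)$, so they become soft. Its holding latches expire. All idle starters and all idle latches of the holder stay idle.

Number the next $H$ steps $\tau=0,\dots,H-1$. Let $x'$ be the force on the reader and $\Phi(x')$ the total nominal position of its latches. While the holder's nominal position is $N+(x-x')/K$, (9) gives

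$$\Phi(x')+2x'/K=N+O(D^{-4}). \tag{10}$$

We will find inductively that $-D^2/2\le x'\le-D/2$ for $\tau\le H-2$. This has three consequences. The holder is under positive force, so its idle latches stay idle and (10) remains valid. The reader's idle pumps and starters stay idle. Finally, $z=N+(x-x')/K+O(D^{-5})$ lies in $[D^{-4},D^2]$.

**Steps $0\le\tau\le\tau_0$.** Every bit of the reader is soft or idle, and bit $r+1$ is soft. The pumps are soft at $\tau=0$ and, as shown next, holding afterwards.

Consider trial forces $x'\in[-D^2/2,-\kappa_1-1]$. On this interval, pump $k$ has nominal position in $[p_k,p_k+1]$. At the left endpoint, $\Phi\le-D^2/2+O(r^2D)$. At the right endpoint all $x'+\kappa_k$ are negative, so

$$\Phi\ge\sum_k(x'+\kappa_k+p_k)=(r+1)(D-1)>N+1.$$

By (10), the actual force lies in the interval. Hence all bits are soft in the following step. At $\tau=0$, pump $k$ has $y\ge p_k+\frac12$ and fires. It holds until step $\tau_0+k-1$.

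**Steps $\tau=\tau_0+k$, for $1\le k\le r+1$.** Inductively, pumps $1,\dots,k$ are idle and the other pumps hold. Bits $k,\dots,r+1$ are soft, and each earlier bit is idle or holding.

Let $u_k$ be $N$ minus the total held by the earlier bits. It is an integer, and we maintain $0\le u_k\le2^{r+1-k}$. For $y=x'+\kappa_k$, equations (8) and (10) give

$$(\nu_k+2/K)\,y=u_k+\beta_k+2\nu_kD^{-3}+O(D^{-4}),$$

and therefore

$$y=\frac{u_k+\beta_k}{\nu_k}+(2+o(1))D^{-3}. \tag{11}$$

Thus $3\eta\le y=o(D)$, and $x'$ is in the claimed range. Consecutive $\kappa_l$ differ by $D$, so later bits stay soft and earlier idle bits stay idle. For $k\le r$,

$$y-g_k=\frac{u_k-g_k-1/2}{\nu_k}+O(D^{-3}).$$

Bit $k$ therefore fires if $u_k>g_k$ and becomes idle otherwise. In both cases $0\le u_{k+1}\le g_k$, and $u_{k+1}>0$ exactly when $u_k>0$. It follows that $u_{r+1}=\min(N,1)$. By (11), bit $r+1$ becomes idle.

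**Step $\tau=H-1$.** No latch is soft, and the reader holds $\max(N-1,0)$. Each bit that fired holds until $\tau=2H-1$. The holder's holding latches are in their last step. This proves the claim, with the roles of the chains exchanged.

The timer is thus idle in step $t_0+(N_0+1)H=T+1$. The sequence of states did not depend on the forces $|x|\le1$, so (T2) holds. ■

### 4.4. A Latch from a Timer

The slopes in Lemma 2 grow exponentially with the duration, and Lemma 1 pays for slopes with leaves. The next construction has the same slopes for every duration.

**Lemma 4.** *From a timer of duration $T$ one can build a latch of duration $T+3$, with any parameters, using four additional elements and four additional levels of depth.*

*Proof:* Put $s=D^{-15}$, $S=D^{53}$, $\lambda=D^{38}$ and $X=3\lambda D^7=3D^{45}$. Let $P$ be the timer with all forces and positions multiplied by $\lambda$, which leaves its slopes unchanged. Define

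$$\begin{aligned}
\phi_1(z)&=\max\{\sigma z-\kappa,\ D^{15}z,\ D^{15}g+S(z-g)\},\\
\phi_2(z)&=\max\{-X+s(z+X/S),\ Sz\},\\
\phi_3(z)&=\max\{sz,\ s(g+\delta)+S(z-g-\delta)\},\\
\phi_4(z)&=sz.
\end{aligned}$$

The latch is $\phi_1\parallel Q$, where

$$Q=\phi_2\oplus V,\qquad V=\phi_3\parallel R,\qquad R=\phi_4\oplus P.$$

Call a piece *stiff* if its slope is $S$ and *flat* if its slope is $s$. The *zero* of a law is its position under force zero.

By (T1) and (T2), the idle and running laws of $P$ have slope at least $D^{-2}$. So $R$ has slope $(1-o(1))s$. The zero of $R$ is $0$ when $P$ is idle and lies in $[D^{34},D^{40}]$ when $P$ is running.

**Idle and soft states.** Call $Q$ *quiet* if $\phi_2$ is stiff, $\phi_3$ is flat and $P$ is idle. Its law then passes through the origin with slope at most $2s$.

For $|z|\le2D^8$, the forces on a quiet $Q$ and on $P$ are $O(D^{-7})$, so $\phi_2$ and $P$ keep their states. The position of $\phi_3$ is $z+O(1/S)$, and it turns stiff exactly when this exceeds $g+\delta$.

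The latch is soft or idle when $Q$ is quiet and $\phi_1$ is on its first or second piece, respectively. In these states $|z|\le2D^8$, and the force on $\phi_1$ is $x+O(D^{-7})$. Properties (L1) and (L2) follow as in Lemma 2. Firing makes both $\phi_1$ and $\phi_3$ stiff.

While $\phi_1$ is stiff,

$$S(z-g)=-x_Q-(D^{15}g-x),\qquad \tfrac12D^{15}\le D^{15}g-x\le2D^{17}, \tag{12}$$

and it remains stiff as long as $z>g$. In each holding state we solve (12) together with the law of $Q$.

**Holding state 1.** Here $\phi_2$ and $\phi_3$ are stiff and $P$ is idle. The laws of $V$ and $Q$ have slopes $(1+o(1))S$ and $(\frac12+o(1))S$, and a common zero $g+\delta+O(1/S)$. Hence

$$z-g=(\tfrac13+o(1))\delta,\qquad z_V-g=(\tfrac23+o(1))\delta,\qquad x_Q=-(\tfrac13+o(1))D^{46}<-X.$$

Both $\phi_2$ and $\phi_3$ turn flat. The force on $P$ has magnitude at most one, so $P$ stays idle.

**Holding state 2.** Now $V$ has slope $(2-o(1))s$ and zero $0$. So $Q$ has slope $(\frac23+o(1))s$ and zero $(1-o(1))X/s$. Hence

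$$x_Q=-(\tfrac23+o(1))X,\qquad z-g=(2+o(1))D^{-8}.$$

The force on $P$ is $(\frac12+o(1))x_Q=-(1+o(1))\lambda D^7$, which starts the timer. Since $z_V<0$, the element $\phi_3$ stays flat. The position $z-z_V$ of $\phi_2$ is positive, so $\phi_2$ turns stiff.

**Holding states $3,\dots,T+2$.** Here $P$ is running. Let $c\in[D^{34},D^{40}]$ be the zero of $R$. Both $V$ and $Q$ have slope $(2-o(1))s$ and zero $(\frac12+o(1))c$.

The forces on $Q$ and on $P$ are both $-(1+o(1))sc$, where $D^{19}\le sc\le D^{25}$. By (12), $z>g$, and both $z$ and $z_V$ equal $g+O(D^{-28})$. Also $x_Q>-X$, so $\phi_1,\phi_2,\phi_3$ keep their pieces. The force on $P$ has magnitude less than $\lambda$, so the timer advances.

**Holding state $T+3$.** Now $Q$ is quiet. By (12), $0<g-z=O(D^{-36})$. Thus $\phi_1$ moves to its second piece, $Q$ stays quiet, and the latch becomes idle.

In every holding state we found $|z-g|\le\eta$, which proves (L3). ■

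## 5. Lower Bounds

Start a timer of duration $T$ in its first running state, under the constant force zero. It has positive position for $T$ steps and then reaches its idle state, with position zero. None of the running states can therefore be a fixed point. All comparisons in Section 4 were strict, so Lemma 1 gives a regular run of Algorithm 1 with $T+1$ iterations.

The data have short descriptions. The networks used below have depth at most $h$ and $D^{O(1)}$ elements. Their coefficients are rationals with $O(hr)$ bits, since each use of Lemma 4 rescales by $D^{38}$. All laws have slopes between $D^{-O(1)}$ and $D^{O(1)}$, so all kinks, forces and positions have magnitude $D^{O(h)}$. Thus an integer $M=D^{O(h)}$ suffices in Lemma 1, and the entries of $\boldsymbol a$ have $O(hr)$ bits.

### 5.1. Three Levels with Weights

**Theorem 2.** *For every large $r$, there is an instance of (4) with $O(r^2)$ entries, whose values, weights and radius have $O(r)$ bits, on which Algorithm 1 has a regular run of more than $2^r$ iterations. The run starts with only the largest entry of each innermost group on the diagonal.*

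*Proof:* Apply Lemma 3 with $H=2r$ and $T=2^rH$, using the latches of Lemma 2. The timer is a parallel composition of two series compositions of elements, so its norm has the form in (4). It has $4r+10$ elements with $O(r)$ pieces each. Lemma 1 gives one weighted entry per piece, with weight at most $D^{69}$.

In the first running state every element is on its least steep piece. This is the stated starting state. ■

This start is the counterpart of the initialization recommended by Chu et al., which sets every threshold to its row maximum. By Proposition 3, regular runs for the $\ell_{1,\infty}$ norm are polynomial for all weights. One further level of nesting thus changes the count from polynomial to exponential in a power of the input size.

### 5.2. Unweighted Projection

**Theorem 3.** *Let $n$ be large and $3\le h\le\log n/\log\log n$. There is an instance of (3) with dimension at most $n$, depth at most $h$ and rational data of $O(h\log n)$ bits, on which Algorithm 1 has a regular run of at least $n^{h/2500}$ iterations. The run starts from the optimal state for the same vector $\boldsymbol a$ and a radius $C'$ with $(1-1/n)C\le C'<C$.*

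*Proof:* Put $H_j=2r\cdot2^{(r-3)j}$. We show by induction that latches of all durations up to $8H_j$ exist with depth at most $6j+1$. For $j=0$ this is Lemma 2.

Given these latches, Lemma 3 provides timers of all durations in $[4H_j,2^rH_j]$, with depth at most $6j+3$. Lemma 4 turns them into latches of depth at most $6j+7$. Together with the shorter latches already available, they cover every duration up to $2^rH_j=8H_{j+1}$. The element slopes remain in $[D^{-15},D^{53}]$ throughout.

Let $q_j$ be the largest number of elements in a timer at stage $j$. Then

$$q_0=4r+10,\qquad q_j\le(4r+8)(q_{j-1}+4)+2,$$

so $q_j\le(5r)^{j+1}$.

Choose $r=\lfloor(\log n)/300\rfloor$ and $j+1=\lfloor(h+3)/6\rfloor$. Then $6j+3\le h$ and $h/8\le j+1\le h/3$. By Lemma 1, the timer of duration $2^rH_j$ gives an instance of dimension at most

$$(5r)^{h/3}\,2^{138r}\le n^{1/3}\,n^{0.46}\le n.$$

For large $n$, the number of iterations exceeds

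$$2^rH_j\ge2^{(r-3)h/8}\ge n^{h/2500}.$$

Finally, by Lemma 3 the starting state is a fixed point under the force $-D^7$. Include that step when applying Lemma 1. The state is then optimal for the radius $C'=M-D^{23}$, while $C=M$. It remains to take $M\ge nD^{23}$. ■

With Proposition 2, this shows that the longest regular run has length $n^{\Theta(h)}$ throughout the range of Theorem 3. Taking $h=\lfloor\log n/\log\log n\rfloor$ gives the following.

**Corollary 1.** *Algorithm 1 can take $n^{\Omega(\log n/\log\log n)}$ iterations to project a vector with $O(\log^2n)$-bit entries onto a nested $\ell_1/\ell_\infty$-norm ball of dimension at most $n$.*

## 6. Conclusion

The simultaneous Newton update for the $\ell_{1,\infty}$ ball extends to every nesting of sums and maxima, and keeps its linear iteration cost and finite termination. It does not keep a polynomial iteration count. Three levels let the iteration count down in binary, and further levels let such counters be nested.

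These are worst-case results for full Newton steps. The constants were not optimized, and the bounds make no prediction for typical data or practical sizes. The upper bound $n^{O(h)}$ is proved only for regular runs. We do not know whether it holds for all runs, or whether unweighted instances of unrestricted depth can require exponentially many steps.
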